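# Noise Thresholds for Reconstructing Random Point Sets from Distance Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the unlabeled pairwise distances of $N$ random points must be measured for the points to be recoverable. The dimension $d\ge1$ is fixed. The points are drawn independently from an unknown density of bounded variation that is bounded above and below on a convex body. We prove that distance distribution matching is globally stable within an explicit class of configurations, which contains the sample with high probability. A member of the class is nearly congruent to the sample whenever it fits a histogram with $N\,\mathrm{polylog}\,N$ bins to squared error $N^2/\mathrm{polylog}\,N$. With matching lower bounds, this gives the noise thresholds, up to logarithmic factors, for recovering all but $o(N)$ points: $N^{-3/2}$ for adversarial errors in the earth mover's distance, and $N^{-1}$ for independent Gaussian errors. These two results are information-theoretic. For $d\ge2$, if every error is at most $N^{-1-1/d-\varepsilon}$, we recover all the points in polynomial time, and we show that the exponent $1+1/d$ is optimal.

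**Index terms—** unassigned distance geometry, pair distribution function, global stability, earth mover's distance, noise threshold.

## 1 Introduction

In the unassigned distance geometry problem (uDGP) we are given the $\binom N2$ distances between points $X=\{X_1,\dots,X_N\}\subset\mathbb R^d$, without the pairs that produced them. The task is to find $X$ up to an isometry. In applications the data are inexact in two ways.

- In nanostructure determination [2], one measures a pair distribution function of limited resolution, in which many distances share a bin.
- In restriction mapping [8], one measures a list of lengths, each with its own error.

Huang and Dokmanić [1] proposed to handle such data by matching whole distance distributions, without assigning distances to pairs. They proved local convergence of projected gradient descent to a global optimizer and observed robustness on the line. Their work leaves two basic questions open. Must a configuration that matches a noisy distribution resemble the true one? How much noise can any method tolerate? We study both for random configurations.

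### 1.1 Prior work

Boutin and Kemper [3] proved that exact distances determine a generic configuration, and Gortler, Theran and Thurston [4] extended this to incomplete lists. These results give no tolerance as a function of $N$. The guarantees for build-up methods [5, 6] also assume exact generic data, while LIGA [7] is a heuristic.

On the line, the noisy problem is NP-hard in the worst case [9]. For random points, the backtracking method of Skiena and Sundaram [8] handles errors of order $N^{-2}$. The lattice method of Connelly, Gortler and Theran [10] applies to sparse graphs, with a number of accurate bits quadratic in the number of edges. The sparse phase retrieval guarantee of Jaganathan, Oymak and Hassibi [11] needs more than $N^2$ grid cells. These guarantees concern resolutions at which most distances can be told apart. In higher dimension, Edidin and Suresh [12] recently described the noisy problem as largely unresolved.

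Our proofs borrow several ideas. Distance profiles are a standard tool in point matching [13]. Our bound for families of profiles adapts the restricted isometry argument of Krahmer, Mendelson and Rauhut [14], with Maurey's empirical method as used in [15]. Describing a competitor by a small subset follows the container method [16]. Section 3 combines the rank test of [3], trilateration [5, 6], and gluing in the manner of shotgun assembly [17]. The Gaussian lower bound rests on a theorem of Han and Niles-Weed [18].

### 1.2 Proposed approach and results

Let $B$ be the unit ball and $\Omega\subset B$ a convex body. Throughout, the $X_i$ are independent with a fixed density $f$. We assume that $f$ vanishes outside $\Omega$, lies between two positive constants on $\Omega$, and has bounded variation. Uniform distributions on balls and cubes are examples. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

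For an $N$-point configuration $Z$, define the overlap
$$\mathrm{ov}_\rho(X,Z)=\max_{g,\pi}\frac1N\#\{i:|Z_{\pi(i)}-gX_i|\le\rho\},$$
where $g$ ranges over isometries and $\pi$ over permutations. Let $H_Z(k)$ count the distances of $Z$ in $[kh,(k+1)h)$. Up to normalization and binning, $\|H_Z-H_X\|^2$ is the squared Euclidean loss of [1].

**Theorem 1.1** *There are a constant $a=a(d)$ and classes $\mathcal R_N$ of $N$-point configurations in $B$, not depending on $f$, with the following property. Put $\Lambda=\lceil\log N\rceil^a$ and $h=1/(N\Lambda^{5d+7})$. W.h.p. $X\in\mathcal R_N$, and every $Z\in\mathcal R_N$ with*
$$\|H_Z-H_X\|^2\le N^2/\Lambda^3$$
*satisfies $\mathrm{ov}_{1/(N\Lambda)}(X,Z)\ge1-o(1)$.*

Both parameters are optimal up to logarithmic factors. An independent sample already has expected loss $O(N^2)$, and $o(N/\log N)$ bins are too few by Lemma 4.1. A typical bin in the theorem holds $N^{1-o(1)}$ distances.

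We say that recovery is *possible* if some estimator, not knowing $f$, w.h.p. attains $\mathrm{ov}_\rho\ge1-o(1)$ for some $\rho=o(N^{-1/d})$. This accuracy is finer than the typical spacing of the points. We say that recovery is *impossible* if every estimator, even knowing $f$, has $\mathrm{ov}_\rho\to0$ in probability for every such $\rho$.

An *adversarial $\ell^p$ error of size $\delta$* changes the distances by amounts $\xi_{ij}$, chosen with knowledge of $X$, such that the average of $|\xi_{ij}|^p$ is at most $\delta^p$. For $p=\infty$ we require $\max|\xi_{ij}|\le\delta$. The case $p=1$ is the earth mover's distance. Here possibility refers to all admissible errors, and impossibility to some admissible rule for choosing them.

**Theorem 1.2** *There is $b=b(d)$ such that, with $\ell=\log^bN$, the following holds for every fixed $0<\varepsilon<1$.*

| | Errors | Possible if | Impossible if |
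|---|---|---|---|
| (a) | adversarial $\ell^p$, where $1\le p\le\infty$ and $\frac1p\ge\frac12-\frac1d$ | $\delta\le N^{-3/2}/\ell$ | $\delta\ge\ell N^{-3/2}$ |
| (b) | adversarial $\ell^\infty$, where $d\ge2$ | $\delta\le N^{-1-1/d-\varepsilon}$ | $\delta\ge\ell N^{-1-1/d}$ |
| (c) | independent $\mathcal N(0,\sigma^2)$ | $\sigma\le1/(\ell N)$ | $\sigma\ge\ell/N$ |

*In (b), all $N$ points are recovered in time $N^{O_{d,\varepsilon}(1)}$.*

The estimators in (a) and (c) search over $\mathcal R_N$, and we make no claim about their running time.

In space, the three thresholds are $N^{-3/2}$, $N^{-4/3}$ and $N^{-1}$. The smallest interpoint distance, suggested as a rule of thumb in [1], does not govern this kind of recovery. It is of order $N^{-2/3}$ in space and $N^{-2}$ on the line.

To prove Theorem 1.1, we correlate the distance profiles of the points of $X$ with those of $Z$. Deleting a few random points of $X$ barely changes the histogram, so the remaining points nearly determine $Z$. The deleted points are independent of the remaining ones, so their profiles can correlate with only a small part of $Z$. This forces individual profiles to match, and matching profiles yield an isometry.

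## 2 Distance distribution matching

We write $A\lesssim A'$ for $A=O(A')$. We write $A\preceq A'$ if $A\le(\log N)^CA'$ for large $N$, where $C$ depends only on $d$. The integer $a$ is chosen last, large compared with all these exponents. Thus $A\preceq A'/\Lambda$ makes $A$ smaller than $A'$ by any power of $\log N$ that we need. Set
$$L=\Lambda^{5d+6},\qquad w=\frac1{NL},\qquad h=\frac w\Lambda,\qquad\rho=\Lambda^4w.$$

### 2.1 Profiles and regular configurations

We first filter out the smooth part of the distribution. Let $\psi(s)=2^{-1/2}\sin(\pi s/2)$ on $[-2,2]$ and $\psi=0$ elsewhere. Put
$$\phi(r)=\big(\psi(r/w-t)\big)_{2\le t\le\lceil2/w\rceil+2}.$$
This vector has at most four nonzero entries and is $O(1/w)$-Lipschitz in $r$. We have $\phi(0)=0$ and $\|\phi(r)\|\le1$, with equality for $3w\le r\le2$. Also $\langle\phi(r),\phi(r')\rangle=0$ if $|r-r'|\ge4w$. Define the *profile* of a point $y$ and the *filtered distribution* by
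$$p_Z(y)=\sum_{z\in Z}\phi(|y-z|),\qquad R_Z=\sum_{\{z,z'\}\subset Z}\phi(|z-z'|).$$
Let $R^h_Z=\sum_kH_Z(k)\,\phi((k+\frac12)h)$.

A family of at most $N$ points in $B$ is *thin* if every shell $\{z:||z-y|-r|\le1/N\}$, with $y\in5B$ and $r\ge0$, contains at most $\log^2N$ of them. For thin $Z$,
$$\|p_Z(y)\|_\infty\preceq1,\qquad\|p_Z(y)\|^2\preceq N,\qquad\|p_Z(y)-p_Z(y')\|^2\preceq N|y-y'|^2/w^2.\tag{2.1}$$

The class $\mathcal R_N$ consists of the *regular* configurations, meaning those with the following properties. The powers of $\log N$ are the ones supplied by the proof of Lemma 2.1.

- **(R1)** $Z$ is thin.
- **(R2)** Each interval of length $w$ contains $\preceq N/L$ distances, and $\|R_Z\|_\infty^2\preceq N/L$.
- **(R3)** For each $y\in5B$, there are $\preceq N/\Lambda^3$ ordered pairs of distinct $z,z'\in Z$ with $|z'-y|\ge\rho$ and $\big||z-z'|-|z-y|\big|\le\Lambda w$.
- **(R4)** For each $y\in B$, $\big|\sum_{z\in Z}\langle R_{Z\setminus z},\phi(|y-z|)\rangle\big|\preceq N/\sqrt L$.
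- **(R5)** For each thin $Y$ and each vector $u$, $\sum_{y\in Y}\langle u,p_Z(y)\rangle^2\preceq N\|u\|^2$.
- **(R6)** For each polynomial $Q$ of degree at most two with coefficient norm one, and each $s>0$, $\#\{z\in Z:|Q(z)|\le s\}\preceq N\sqrt s+\sqrt N$.
- **(R7)** $\|R_Z^h-R_Z\|^2\preceq N^2/\Lambda^2$.

**Lemma 2.1** *W.h.p. $X$ is regular. If $Y_{ij}$ are its distances with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma\le h$, then also $\|\sum_{i<j}\phi(Y_{ij})-R_X\|^2\preceq N^2/\Lambda^2$ w.h.p.*

**Proof** See Appendix A.1.

By (R2), a regular $Z$ has $\preceq N/\Lambda^2$ pairs at distance at most $2\rho$. Call a point *isolated* if it belongs to no such pair. In each term of $\sum_z\langle R_Z,\phi(|y-z|)\rangle$, substitute $R_Z=R_{Z\setminus z}+p_Z(z)$. Then (R3) and (R4) give, with an error $\preceq N/\Lambda^3$,
$$\langle R_Z,p_Z(y)\rangle\approx\begin{cases}N,&y\text{ an isolated point of }Z,\\0,&y\in B,\ \mathrm{dist}(y,Z)\ge\rho.\end{cases}\tag{2.2}$$

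### 2.2 Global stability

Write $p_i=p_X(X_i)$. The next lemma says that a test of low complexity responds to few of these profiles.

**Lemma 2.2** *Fix $I\subset[N]$ and $k\ge\log N$. Let $\mathcal G$ be a family of at most $e^k$ positive semidefinite matrices, determined by $(X_j)_{j\notin I}$. W.h.p., for every $G\in\mathcal G$, all but $O(k+|I|/\Lambda)$ indices $i\in I$ satisfy*
$$p_i^TGp_i\preceq\Lambda\,\mathrm{tr}(G)/L.$$

**Proof** See Appendix A.2.

**Lemma 2.3** *Let $z_0,\dots,z_d$, $x_0,\dots,x_d$, and pairs of points $b_j,y_j$ lie in a fixed ball. Suppose that $\big||z_u-b_j|-|x_u-y_j|\big|\le\tau$ for all $u,j$. Let $0<\nu\le1$. Suppose that the simplex $z_0,\dots,z_d$ has volume at least $\nu$, and that $\max_j|Q(b_j)|\ge\nu\|Q\|$ for all polynomials $Q$ of degree at most two. Then some isometry $g$ satisfies $|b_j-gy_j|\lesssim\tau/\nu^3$ for all $j$.*

**Proof** See Appendix A.3.

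**Theorem 2.4** *W.h.p., every regular $Z$ with $\|R_Z-R_X\|^2\le N^2/\Lambda$ satisfies $\mathrm{ov}_\rho(X,Z)\ge1-o(1)$.*

**Proof** See Appendix A.4.

### 2.3 Noisy recovery

Theorem 2.4 gives Theorem 1.1 and the positive parts of Theorem 1.2(a) and (c).

- **Histograms.** The linear map $H_Z\mapsto R_Z^h$ has squared norm $O(\Lambda)$. With (R7), the hypothesis of Theorem 1.1 gives $\|R_Z-R_X\|^2\preceq N^2/\Lambda^2$.

- **Earth mover's distance.** An $\ell^p$ error of size $\delta$ is also an $\ell^1$ error of size $\delta$. Choose any regular $Z$ whose distance list is within $\ell^1$ error $\delta$ of the data. W.h.p. $X$ is one. The Lipschitz bound gives $\|R_Z-R_X\|_1\lesssim N^2\delta/w$. By (R2),
$$\|R_Z-R_X\|^2\le\|R_Z-R_X\|_\infty\|R_Z-R_X\|_1\preceq N^{7/2}\sqrt L\,\delta.$$
So $\delta\le N^{-3/2}/L$ suffices.

- **Gaussian errors.** For $\sigma\le h$, choose any regular $Z$ with $\|R_Z-\sum\phi(Y_{ij})\|^2\le N^2/(4\Lambda)$. By Lemma 2.1, w.h.p. $X$ is one, and the triangle inequality applies.

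## 3 Efficient recovery from bounded errors

Let $d\ge2$, and let every error be at most $N^{-1-1/d-\varepsilon}$. Short distances are rare, so they stay informative even when the bulk of the list does not.

Dilate space by $\lambda=N^{1/d}/\log N$. The sample then has intensity of order $\log^dN$ in $\lambda\Omega$, and the errors are at most $\tau=N^{-1-\varepsilon}$. Put $\tau_k=N^{k\varepsilon/20}\tau$. In this section and its proofs, constants and logarithmic exponents may depend on $\varepsilon$.

**Lemma 3.1** *For a large enough constant $t$, the following hold w.h.p.*

1. *No two sample points are within $\tau_5$. For fixed $\kappa>0$, every ball of radius $\kappa/2$ in $\lambda\Omega$ contains a sample point.*
2. *No two different ordered triangles of sample points, each of diameter at most $3\log N$, have all corresponding sides equal to within $\tau_5$.*
3. *Let $k\in\{1,3\}$ and $y\in\mathbb R^d$. Suppose that for $t$ sample points $x$ with $|x-y|\le2\log N$, the number $|x-y|$ is within $\tau_k$ of a true distance. Then $y$ is within $\tau_{k+1}$ of a sample point.*

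**Proof** See Appendix A.5.

Take $t\ge\binom{d+2}2$ and a much larger constant $m$. Fix a generic *template* of $m$ points in $\frac12B$. We use these properties of it:

- Its distances are distinct, no $d+1$ points lie on a hyperplane, and no $t$ points lie on a quadric.
- For each $(d+3)\times(d+3)$ array of pairs of indices, the determinant of the squared distances is nonzero at the template unless it is the zero polynomial.

Choose $\kappa<1/2$ so that these properties hold uniformly when each point moves by at most $\kappa$. A *patch* is such a perturbation of the template, with points on the grid $(\tau/\sqrt d)\mathbb Z^d$, all of whose distances are within $4\tau$ of observed values.

**Lemma 3.2** *W.h.p. every patch is within $\tau_2$, point by point, of an isometric copy of $m$ sample points.*

**Proof** See Appendix A.6.

**Algorithm 1** uDGP by assembling patches

1. List all patches.
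2. For each patch, find the grid points $y$ with $|y|\le\log N$ for which at least $m-1$ distances to the patch are within $3\tau_2$ of observed values. Keep one point from each cluster of diameter $2\tau_4$. Call the result a *chart*, with its center at the origin.
3. Identify corresponding vertices of triangles in different charts whenever their sides agree to within $4\tau_4$.
4. Link two charts if their identified points contain a simplex of volume at least a small fixed constant. Take a breadth-first spanning tree, and align each chart with its parent using that simplex.
5. Output one point from each class of identified points that has a member within $\frac13\log N$ of its chart's center.

**Theorem 3.3** *Let $d\ge2$. W.h.p., for all errors bounded by $N^{-1-1/d-\varepsilon}$, Algorithm 1 runs in time $N^{O_{d,\varepsilon}(1)}$ and returns $N$ points. After an isometry and a relabeling, each is within $N^{-1+1/d-\varepsilon/2}$ of its sample point, in the original units.*

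**Proof** See Appendix A.7.

## 4 Limits of recovery

**Lemma 4.1** *If an observation has mutual information $o(N)$ with $X$, recovery from it is impossible.*

**Proof** Fix $Z$, $\alpha>0$ and $\rho'=o(N^{-1/d})$. We may assume $\rho'\ge N^{-2}$. For each isometry $g$, the $2\rho'$-neighborhood of $g^{-1}Z$ has probability $o(1)$. The isometries for which it meets $B$ have a sufficiently fine net of polynomial size. Hence
$$\Pr(\mathrm{ov}_{\rho'}(X,Z)\ge\alpha)\le N^{O(1)}2^No(1)^{\alpha N}\le e^{-N},$$
uniformly in $Z$. By data processing for relative entropy, an estimator reaches overlap $\alpha$ with probability at most $(o(N)+\log2)/N$. ∎

**Theorem 4.2** *For $1\le p\le\infty$, recovery is impossible under adversarial $\ell^p$ errors of size*
$$\delta\ge\Lambda^{2d+2}N^{-\min\{3/2,\ 1+1/d+1/p\}}.$$
*It is also impossible under Gaussian errors with $\sigma\ge\Lambda/N$.*

**Proof** See Appendix A.8.

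Together with Section 2.3 and Theorem 3.3, this proves Theorem 1.2.

## 5 Conclusion

For the random configurations considered here, a histogram with $N\,\mathrm{polylog}\,N$ bins determines almost all the points. Distribution matching over the regular class tolerates nearly optimal earth mover's and Gaussian errors. For uniformly bounded errors and $d\ge2$, assembly from short distances attains the optimal exponent in polynomial time.

Three questions remain open. We do not know whether regularity of the competitor can be dropped from Theorem 1.1. We do not give efficient algorithms at the earth mover's and Gaussian thresholds. For $d\ge3$ and $2d/(d-2)<p<\infty$, we have not shown that Theorem 4.2 is sharp.

## A Proofs

We write w.o.p. for probability $1-N^{-\omega(1)}$. Uniformity over points, radii and isometries comes from union bounds over $N^{-10}$-nets, using the Lipschitz bound on $\phi$ or slightly enlarging windows. Besides the inequalities of Bernstein and Hoeffding, we use three published results.

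- **Decoupling** [19]. Let $k\le3$. The tail at level $s$ of $|\sum F(X_{i_1},\dots,X_{i_k})|$, summed over distinct indices, is at most $C$ times the tail at level $s/C$ of the same sum formed from $k$ independent copies of the sample.
- **Matrix Hoeffding** [20]. A sum of $k$ independent centered matrices, with norms at most $\beta$ and dimensions $N^{O(1)}$, has norm $\preceq\beta\sqrt k$ w.o.p.
- **Chaos bound** [14, Theorem 3.5(a) and (2.1)]. Let $\mathcal A$ be a set of matrices with operator-norm covering numbers $\mathcal N(s)$, and let $\epsilon$ be a vector of independent signs. Then
$$\mathbb E\sup_{A\in\mathcal A}\|A\epsilon\|\lesssim\sup_{A\in\mathcal A}\|A\|_F+\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds.$$

### A.1 Lemma 2.1

Since $f$ is bounded and has bounded variation, so does the density of $|X_1-y|$, uniformly in $y\in5B$. The autocorrelation of $f$ is Lipschitz, so the density of $|X_1-X_2|$ is Lipschitz on $[0,\infty)$. As $\int\psi=0$,
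$$\|\mathbb E\phi(|X_1-y|)\|_1\lesssim w,\qquad\|\mathbb E\phi(|X_1-X_2|)\|_\infty\lesssim w^2.\tag{A.1}$$

Let $|F|\le1$ be supported on an interval $J$ with $\sup_{y\in B}\Pr(|X_1-y|\in J)\le\alpha$. Then w.o.p.
$$\Big|\sum_{i<j}\big(F(|X_i-X_j|)-\mathbb EF(|X_i-X_j|)\big)\Big|\preceq1+N\sqrt\alpha+N^{3/2}\alpha.\tag{A.2}$$
To see this, decouple and condition on the second copy. The row sums are independent, bounded by $\preceq1+N\alpha$, and have mean absolute value at most $N\alpha$. Bernstein's inequality gives the first two terms. The conditional mean is a sum of $N$ independent terms bounded by $N\alpha$, which gives the third.

**(R1), (R2), (R6).** A shell of half-width $2/N$ contains $O(1)$ points in expectation. So (R1) holds w.o.p., even at this larger width. Property (R2) follows from (A.1) and (A.2) with $\alpha\lesssim w$. For (R6), the sets $\{|Q|\le s\}\cap B$ have volume $O(\sqrt s)$ and form a class of bounded VC dimension.

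**(R3).** Decouple and condition on the copy supplying $z'$, which is thin w.o.p. Each $z$ contributes $\preceq1$ pairs. For a given $z'$, squaring the condition confines $z$ to a slab of width $O(\Lambda w/|z'-y|)$. There are $\preceq1+Ns$ points $z'$ within distance $s$ of $y$. Summing dyadically, the mean contribution of each $z$ is $\preceq\Lambda w/\rho+\Lambda wN\preceq\Lambda^{-3}$. Bernstein's inequality finishes the proof.

**(R4).** Decouple the three indices and condition on the two copies inside $R$. By the proof of (R2), the remaining $N$ independent terms are bounded by $\preceq\sqrt{N/L}$. By (A.1), their means are $\preceq w\sqrt{N/L}$ in absolute value. Apply Hoeffding's inequality.

**(R5).** Let $A_y$ be the matrix with columns $\phi(|y-X_j|)$. Let $\mathcal A$ consist of the matrices $A=\sum_{y\in Y}v_yA_y$ with $Y$ thin and $\|v\|\le1$. By duality we need $\sup_{\mathcal A}\|A\mathbf1\|\preceq\sqrt N$.

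By (A.1), $\|\mathbb EA\mathbf1\|\lesssim Nw\|v\|_1\le\sqrt N$. By symmetrization, it remains to bound $\mathbb E\sup\|A\epsilon\|$. We may assume that $X$ is thin, since the complementary event contributes negligibly. Then $\|A_y\|\preceq1$. Thinness of $Y$ gives $\|A\|_F\preceq\sqrt N$.

As $\|v\|_1\le\sqrt N$, the matrix $A/\sqrt N$ is the mean of a random matrix with values $0$ or $\pm A_y$. Averaging $k$ copies and applying matrix Hoeffding approximates $A$ to within $\preceq\sqrt{N/k}$. Hence $\log\mathcal N(s)\preceq N/s^2$ for $s\ge1$, and the radius of $\mathcal A$ is $\preceq\sqrt N$. For $s<1$, discretizing $Y$ and $v$ gives $\log\mathcal N(s)\lesssim N\log(N/s)$. The chaos bound and Markov's inequality give (R5).

**(R7) and Gaussian errors.** Let $\Delta_{ij}$ be the change in $\phi(|X_i-X_j|)$ caused by rounding or by noise. Then $\mathbb E\|\Delta_{ij}\|^2\lesssim\Lambda^{-2}$. Also $\|\mathbb E(\Delta_{ij}\mid X_i)\|\lesssim w$, as in (A.1). Indeed, the rounded coordinates of $\phi$ still have integral zero, and convolution does not increase variation. Expanding the square gives
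$$\mathbb E\Big\|\sum\Delta_{ij}\Big\|^2\lesssim N^2/\Lambda^2+N^4w^2\lesssim N^2/\Lambda^2.$$
Apply Markov's inequality. ∎

### A.2 Lemma 2.2

For a subsample $U$ with a fixed index set, w.o.p.
$$\Big\|\int p_U(x)p_U(x)^Tf(x)\,dx\Big\|\preceq1/L.\tag{A.3}$$
Indeed, the operators $u\mapsto\langle u,\phi(|\cdot-X_j|)\rangle$ into $L^2(f)$ are independent and have norm $O(\sqrt w)$. Their means have norm $O(w)$ by (A.1). After discretizing $x$, matrix Hoeffding bounds their sum by $\preceq\sqrt{Nw}+Nw$.

Split $p_i$ into two parts. The first comes from indices outside $I$ and indices in $I$ smaller than $i$. The second comes from the larger indices in $I$.

For the first part, reveal the points outside $I$ and then those in $I$ in increasing order. Suppose (A.3) holds for the points revealed before $i$. By Markov's inequality, the quadratic form of this part is $\preceq\Lambda\,\mathrm{tr}(G)/L$ with conditional probability at least $1-1/\Lambda$. The number of failures at such steps is dominated by $\mathrm{Bin}(|I|,1/\Lambda)$. It exceeds $6|I|/\Lambda+3k$ with probability at most $e^{-2k}$.

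Treat the second part by revealing $I$ in decreasing order, and take a union bound over $\mathcal G$. ∎

### A.3 Lemma 2.3

We may assume that $\tau/\nu^3$ is small. Subtracting the squared equation for $u=0$ from the others gives
$$b_j=Ay_j+v+O(\tau/\nu)$$
for some matrix $A$ and vector $v$. Apply the hypothesis on $Q$ to $\langle e,b-v\rangle$ for unit vectors $e$. This gives $\|A^Te\|\gtrsim\nu$. Hence $y_j=A'b_j+v'+O(\tau/\nu^2)$, with $A'=A^{-1}$.

The polynomial $|A'b+v'-x_0|^2-|b-z_0|^2$ is then $O(\tau/\nu^2)$ at every $b_j$. Its coefficients are therefore $O(\tau/\nu^3)$, so $A'^TA'=\mathrm{Id}+O(\tau/\nu^3)$. Replace $A'$ by the nearest orthogonal matrix. ∎

### A.4 Theorem 2.4

The events about $X$ used below do not refer to $Z$. Some also involve an independent random index set $I$. By Fubini's theorem, w.h.p. $X$ is such that they hold with conditional probability $1-o(1)$. Fix such a regular $X$, and then any $Z$ as in the theorem.

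Put $c_{iz}=\langle p_i,p_Z(z)\rangle/N$. By (R5) and (2.1),
$$\sum_ic_{iz}^2\preceq1\quad\text{for each }z\in Z.\tag{A.4}$$
If $S$ keeps each point of a set $V$ independently with probability $q$, then $\mathbb ER_S=q^2R_V$ and
$$\mathrm{Var}\langle u,R_S\rangle=q^3(1-q)\sum_{z\in V}\langle u,p_V(z)\rangle^2+q^2(1-q)^2\sum_{\{z,z'\}\subset V}\langle u,\phi(|z-z'|)\rangle^2.\tag{A.5}$$
For a subset of a regular configuration, the last sum is $\preceq(N/L)\|u\|^2$ by (R2).

**Step 1: most rows of $(c_{iz})$ are not small.** Let $q=1/\log^2N$. We claim that at least $0.8N$ indices satisfy
$$\sum_zc_{iz}^2\ge q/1000.\tag{A.6}$$
By (2.2), and by (R5) with $u=R_Z-R_X$, all but $o(N)$ indices have $\langle p_i,R_Z\rangle\ge N/2$. Suppose $N/10$ of these violate (A.6). Sample $S\subset Z$ at rate $q$. For each such $i$, (A.5) and Chebyshev's inequality give $\langle p_i,R_S\rangle\ge q^2N/4$ with probability at least $0.9$. Summing (A.5) over a basis gives $\mathbb E\|R_S\|^2\preceq N^2$.

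So some $S$ with $|S|\le2qN$ and $\|R_S\|^2\preceq N^2$ has $\langle p_i,R_S\rangle\ge q^2N/4$ for $N/20$ indices. After rounding to the $N^{-10}$-grid, there are $e^{O(N/\log N)}$ possible sets $S$. Apply Lemma 2.2 with $I=[N]$ and $G=R_SR_S^T$. It gives $\langle p_i,R_S\rangle^2\preceq\Lambda N^2/L$ for all but $o(N)$ indices, a contradiction.

**Step 2: a short description of $Z$.** Sample $I\subset[N]$ at rate $1/\Lambda$, and let $K$ be the filtered distribution of $(X_j)_{j\notin I}$. Independently, sample $S\subset Z$ at rate $\Lambda^{-2}$ and round it to the $N^{-10}$-grid. The rounding errors are negligible. Put
$$T(y)=\Lambda^2\langle K,p_S(y)\rangle,\qquad\Pi=\{y\in B:T(y)\ge N/\log N\}.$$
With probability $1-o(1)$ we have $|S|\le2N/\Lambda^2$, and the following hold with $V=Z$:
$$\|K-R_V\|^2\preceq N^2/\Lambda,\qquad\sup_{y\in B}|T(y)-\langle K,p_V(y)\rangle|\le N/\Lambda.\tag{A.7}$$
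The first follows from (A.5) for $X$ and the hypothesis on $Z$. For the second, (A.1) and (A.2) give $\|K\|_\infty\preceq\sqrt{N/L}$. Hoeffding's inequality then bounds the deviation by $\preceq\Lambda^2N/\sqrt L$.

Fix the logarithmic factor in (A.7). Say that $(K,S)$ *certifies* a regular configuration $V$ if (A.7) holds. In that case, by (R5), all but $\preceq N/\Lambda$ points $y$ of any thin family satisfy
$$|T(y)-\langle R_V,p_V(y)\rangle|\le N/(2\log N).$$
This has three consequences.

- (i) All but $\preceq N/\Lambda$ points of $V$ lie in $\Pi$.
- (ii) A thin family in $\Pi$ has $\preceq N/\Lambda$ points at distance at least $\rho$ from $V$.
- (iii) The $\rho$-neighborhood of $\Pi$ has volume $\preceq1/\Lambda$.

Statements (i) and (ii) follow from (2.2). For (iii), take $N$ auxiliary uniform points in $2B$. Move each one that falls in the neighborhood into $\Pi$, by a distance at most $\rho$. W.o.p. the resulting family is thin, and $\preceq N/\Lambda$ of the auxiliary points lie within $2\rho$ of $V$. By (ii) the family has size $\preceq N/\Lambda$, which proves (iii).

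For each pair $(K,S)$ that certifies some configuration, fix one such configuration $\widehat Z$, depending only on $(K,S)$. Let $J$ be the set of points of $Z$ at distance at least $\rho$ from $\widehat Z$. By (i) for $Z$ and (ii) for $\widehat Z$,
$$|J|\preceq N/\Lambda.\tag{A.8}$$
The vector $K$ does not depend on $(X_i)_{i\in I}$, and $S$ has only $e^{O(N\log N/\Lambda^2)}$ possible values. Both facts are used in Steps 3 and 5.

**Step 3: many rows have a large entry.** Let $\mathcal P$ be the set of points of $h\mathbb Z^d$ within $2\rho$ of $\widehat Z$, so that $|\mathcal P|\lesssim N\Lambda^{5d}$. Let $z^\circ$ be the point of $h\mathbb Z^d$ nearest to $z$. Write
$$Nc_{iz}=\Lambda^2\langle p_i,p_S(z^\circ)\rangle+\langle p_i,p_Z(z)-p_Z(z^\circ)\rangle+\langle p_i,p_Z(z^\circ)-\Lambda^2p_S(z^\circ)\rangle.$$

For the first term, apply Lemma 2.2 to the matrices $G=\sum_{y\in\mathcal P}p_S(y)p_S(y)^T$, indexed by the possible sets $S$. For the actual $S$ we have $\mathrm{tr}(G)\preceq N^2\Lambda^{5d}$. If $z\notin J$ then $z^\circ\in\mathcal P$, and each grid point arises $\preceq1$ times. So for all but $o(|I|)$ indices $i\in I$, the squares of the first term, summed over $z\notin J$, total
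$$\preceq N^2\Lambda^{5d+5}/L=N^2/\Lambda.$$

By (R5) and (2.1), the squares of the second term, summed over all $i$ and $z$, total $\preceq N^3/\Lambda^2$.

For the third term, (R1) and (R2) give $\sum_i\langle p_i,\phi(r)\rangle^2\preceq N/L$ for every $r$. Its squares, summed over all $i$ and $z$, therefore have expectation $\preceq\Lambda^2N^3/L\le N^3/\Lambda^2$ over $S$.

Since $|I|\sim N/\Lambda$, with probability $1-o(1)$ all but $o(|I|)$ indices $i\in I$ satisfy
$$\sum_{z\notin J}c_{iz}^2\le q/2000.\tag{A.9}$$

Let $U=\{i:\max_z|c_{iz}|<\theta\}$, and suppose $|U|\ge N/2$. The set $U$ and condition (A.6) do not depend on $I$. Thus (A.6) and (A.9) give
$$\sum_{z\in J}\sum_{i\in I\cap U}c_{iz}^2\succeq N/\Lambda.$$
By (A.4) and Bernstein's inequality, the inner sum is $\preceq1/\Lambda+\theta^2$ for every $z\in Z$. With (A.8) we obtain $1\preceq1/\Lambda+\theta^2$. This is false when $\theta=(\log N)^{-C}$ and $C=C(d)$ is large.

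Fix this $\theta$. At least $N/2$ rows have an entry of size at least $\theta$, and by (A.4) each column has $\preceq1$ such entries. So $\succeq N$ points $z\in Z$ have a *partner* $X_i$ with $|c_{iz}|\ge\theta$.

**Step 4: an isometry on part of the sample.** Put $r=\lceil\log^2N\rceil$, $\theta'=\theta/r$ and $m=\lceil2(d+1)r/\theta'\rceil$. By (R6), we can greedily choose $z_1,\dots,z_m\in Z$, with partners $x_1,\dots,x_m$, so that any $d+1$ of the $z_u$ span a simplex of volume $\succeq1$. Say that a point $b$ *hits $u$ through $j$* if
$$\big||b-z_u|-|X_j-x_u|\big|\le4w.$$
For each $u$ there are at least $\theta N$ such pairs $(b,j)$ with $b\in Z$. As $X$ is thin, at least $\theta'N$ points of $Z$ hit $u$. Hence at least $\theta'N/2$ points of $Z$ hit at least $\theta'm/2$ values of $u$.

Call $b$ *rich* if its hits use at least $r$ different indices $j$. For fixed $z_u$, $x_u$ and $b_1,\dots,b_m$, the probability that all the $b_k$ are rich through pairwise disjoint $r$-sets is at most
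$$(CmNw)^{mr}\le e^{-mr}.$$
A net for these $3m$ points has size $N^{O(m)}$. So w.h.p. this happens for no choice of them. As $Z$ is thin, each $j$ is used by at most $mr$ points of $Z$. Greedy selection now shows that $Z$ has $\preceq1$ rich points.

A point that is not rich and hits at least $\theta'm/2$ values hits $d+1$ of them through a single $j$. By pigeonholing, $\succeq N$ points $b$ do so for the same $d+1$ values. By (R6), Lemma 2.3 applies to them with $\nu\succeq1$ and $\tau=4w$. After discarding repeated indices $j$, we obtain a set $O\subset[N]$, an injection $i\mapsto z(i)\in Z$, and an isometry $g$ such that
$$|O|\succeq N,\qquad|z(i)-gX_i|\le\Lambda w/2\quad(i\in O).$$
We may take $g$ from a fixed net of polynomial size.

**Step 5: the same isometry works for almost all points.** The objects $O$, $z(\cdot)$ and $g$ depend only on $X$ and $Z$. Draw $I$ and $S$ again as in Step 2. Then $|O\cap I|\succeq N/\Lambda$ with probability $1-o(1)$.

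By (iii), a binomial tail bound, and a union bound over $S$ and $g$, only $\preceq N/\Lambda^2$ indices $i\in I$ have $gX_i$ within $\rho$ of $\Pi$. So all but a vanishing fraction of the $i\in O\cap I$ have $z(i)\notin\Pi$. By (A.7), these satisfy
$$\langle K,p_Z(z(i))\rangle\le2N/\log N.$$
Conditionally on $i\in I$, the left side has mean $(1-1/\Lambda)^2\langle R_X-p_i,p_Z(z(i))\rangle$. Its variance is $\preceq N^2/\Lambda$, by (A.5) and (R5). Moreover, (2.2) and (R5) give $\langle R_X,p_Z(z)\rangle=(1+o(1))N$ for all but $\preceq N/\Lambda$ points $z\in Z$. These exceptions affect a vanishing fraction of $O$. Hence $\succeq N/\Lambda$ indices $i\in O$ satisfy
$$\sum_j\sum_{b\in Z}\langle\phi(|X_i-X_j|),\phi(|z(i)-b|)\rangle=\langle p_i,p_Z(z(i))\rangle\ge(1-o(1))N.$$

Each term is at most one. A nonzero term requires $\big||X_i-X_j|-|X_i-g^{-1}b|\big|\le\Lambda w$. By (R3) with $y=g^{-1}b$, only $\preceq N^2/\Lambda^3$ such triples $(i,j,b)$ have $|gX_j-b|\ge\rho$. Averaging over the $\succeq N/\Lambda$ indices, we find at least $(1-o(1))N$ pairs $(j,b)$ with $|gX_j-b|<\rho$. Only $\preceq N/\Lambda^2$ of them involve a point that is not isolated. The others form a matching. ∎

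### A.5 Lemma 3.1

Part 1 follows from a first moment bound and from the fact that $\log^dN\gg\log N$.

For part 2, the expected number of matching pairs of disjoint triangles is $\preceq(N\tau_5)^2$. If the triangles meet, some side is a different pair of points from its counterpart. One endpoint is then confined to a shell of volume $\preceq\tau_5$, so the expected number is $\preceq N\tau_5$. Both bounds tend to zero.

For part 3, fix $y$ in a net, and consider the event that the hypothesis holds with no sample point within $\tau_{k+1}/2$ of $y$. There are then $t$ relations
$$\big||y-x|-|x'-x''|\big|\le2\tau_k$$
among sample points, with distinct points $x$. Greedily select $\lfloor t/3\rfloor$ of them so that each $x$ is absent from the earlier relations. Bound the expected number of such systems by integrating over the new points of each relation.

- If $x\notin\{x',x''\}$, then $x$ lies in a shell of volume $\preceq\tau_k$, and the short pair $x',x''$ contributes $\preceq N$. The factor is $\preceq N\tau_k$.
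- If $x=x''$, then $x$ lies in a slab of width $\preceq\tau_k/\tau_{k+1}$, and both $x$ and $x'$ are within $\preceq1$ of $y$. The factor is $\preceq N^{-\varepsilon/20}$.

The probability is therefore $\preceq N^{-\lfloor t/3\rfloor\varepsilon/20}$. For large $t$, the union bound over the net succeeds. ∎

### A.6 Lemma 3.2

Given a patch, choose for each of its distances a pair of sample points realizing it to within $5\tau$. These pairs are distinct, so they form a graph $\Gamma$ with $\binom m2$ edges. Suppose $\Gamma$ has $v$ vertices and $c\le v/2$ components. A spanning forest shows that a prescribed graph with prescribed lengths occurs with probability
$$\preceq N^c\tau^{v-c}\le N^{-\varepsilon v/2}.$$
There are at most $N^{2dm}$ candidate patches and boundedly many graph types. So w.h.p. $v\le5dm/\varepsilon$ for every patch. The edge density of $\Gamma$ is then bounded below independently of $m$. By the Kővári–Sós–Turán theorem [21], $\Gamma$ contains $K_{s,s}$, where $s\to\infty$ as $m\to\infty$.

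Each cell of this $s\times s$ array corresponds to a different pair $\{u,u'\}$ of patch indices, with $u<u'$. A matrix of squared distances in $\mathbb R^d$ has rank at most $d+2$. So every minor of order $d+3$ of the corresponding array for the patch is $O(\tau)$. By the choice of template, all these minors are zero polynomials.

We use the canonical Ramsey theorem for grids [22]: a function on a large enough square array has an $s'\times s'$ subarray on which it is constant, injective, or an injective function of only the row or only the column. Apply it to $u$ and then to $u'$, with $s'$ large.

Suppose $u$ is injective. Select $d+3$ rows and $d+3$ columns at random. The probability that a diagonal value of $u$ occurs as a value of $u'$ in the selected cells is $O(1/s')$. Indeed, either $u'$ takes at most $s'$ values, or each value of $u$ occurs as $u'$ in at most one other cell. Take a selection with no such coincidence. Place the patch vertices given by the diagonal values of $u$ at a unit vector, and all others at the origin. The selected matrix becomes the identity, a contradiction.

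The same argument applies to $u'$. Since the pairs are distinct, one of $u,u'$ is an injective function of the row, and the other of the column.

Apply Lemma 2.3 to $d+1$ rows and $t$ columns. It gives an isometry that carries $t$ patch vertices to within $O(\tau)$ of distinct sample points. By Lemma 3.1(3) with $k=1$, it carries every other patch vertex to within $\tau_2$ of a sample point. ∎

### A.7 Theorem 3.3

By Lemma 3.2 and Lemma 3.1(3) with $k=3$, each chart is within $\tau_4$ of an isometric copy of a subset of the sample. It represents every sample point within $\log N-1$ of its center, and the clusters are well separated. By Lemma 3.1(2), all identifications are correct. If two charts share three sample points, all their shared points are identified.

Every unit ball in $\lambda\Omega$ produces a patch, by Lemma 3.1(1). By Lemma 3.1(2), the center of its chart lies within distance $2$ of the center of the ball. The centers of these balls form a convex set of diameter $O(\lambda)$, and every point of $\lambda\Omega$ is within $O(1)$ of this set. Charts whose centers are $O(1)$ apart share a patch and are linked. So the link graph is connected and has diameter $O(\lambda)$.

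Each sample point is within $O(1)$ of some chart's center. Two charts that contain it within $\frac13\log N$ of their centers share a patch. It is therefore output exactly once.

Each alignment has rotation and translation errors $\preceq\tau_4$. Along $O(\lambda)$ links, the position error is $\preceq\tau_4\lambda^2$. In the original units this is $\preceq\tau_4\lambda$, hence at most $N^{-1+1/d-\varepsilon/2}$. Every step enumerates polynomially many objects. ∎

### A.8 Theorem 4.2

**Adversarial errors.** We construct a code of $o(N)$ bits from which, w.h.p., an admissible list can be computed. The adversary presents this list, or the exact list if the construction fails. Lemma 4.1, applied to the code, then proves impossibility.

Let $D=\mathrm{diam}\,\Omega$ and $r_0=(\Lambda N)^{-1/d}$. The code has three parts.

- W.h.p. there are $\preceq N/\Lambda$ distances below $r_0$. Record them to precision $N^{-10}$.
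- A distance above $D-1/\Lambda$ has both endpoints within $1/\Lambda$ of $\partial\Omega$. W.h.p. there are $\preceq N/\Lambda$ such points. Record their positions to the same precision, and the number of such distances. Sorting recovers these distances to within $O(N^{-10})$.
- Divide $[r_0,D-1/\Lambda]$ into ranges $[r,2r]$, truncating the last one. Divide each range into $\lceil N/\Lambda\rceil$ equal intervals, and record the count in each.

The length of the code is $\preceq N/\Lambda$.

The density of $|X_1-X_2|$ at $s\le D-1/\Lambda$ is $\gtrsim s^{d-1}\Lambda^{1-2d}$. To see this, let $v$ have length $s$ and point along a diameter. For a small constant $c$, every $v'$ within $c/\Lambda$ of $v$ lies in $(1-\eta)(\Omega-\Omega)$, where $\eta=1/(2D\Lambda)$. By convexity, $\Omega\cap(\Omega+v')$ contains a translate of $\eta\Omega$. Integrate over the sphere of radius $s$.

Consider one interval of the range $[r,2r]$. Apply (A.2) with $\alpha\lesssim\Lambda r^d/N$. W.o.p. the count in each of its subintervals differs from its mean by $\preceq\Lambda\sqrt{Nr^d}$. Decode the $k$-th distance in the interval as the place where the expected count from the left endpoint reaches $k$. If it never does, use the right endpoint. By the density bound, the error is
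$$\preceq\frac{\Lambda\sqrt{Nr^d}}{N^2r^{d-1}\Lambda^{1-2d}}=\Lambda^{2d}N^{-3/2}r^{1-d/2}.$$
W.h.p. each range holds a fraction $\preceq r^d$ of the distances. The $\ell^p$ error is therefore
$$\preceq\Lambda^{2d}N^{-3/2}\max_{r_0\le r\le2}r^{1-d/2+d/p}\preceq\Lambda^{2d+1}N^{-\min\{3/2,\ 1+1/d+1/p\}}.$$

**Gaussian errors.** Divide $[0,2]$ into $O(N/\Lambda)$ intervals of length at most $\sigma$. For each noisy value, reveal the interval that contains its true distance. This can only increase the information. The counts have entropy $\preceq N/\Lambda$. Given the counts, the groups pass through independent channels, each of which adds noise to $k\le N^2$ values and permutes them at random. After rescaling, the noise is standard and the means lie in $[-1,1]$.

By [18, Corollary 1.4(2)], the mutual information across such a channel is at most
$$\inf_{\eta>0}\big(k\eta^2+\log\mathcal N_{\rm KL}(\eta)\big)+O(1).$$
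Here $\mathcal N_{\rm KL}(\eta)$ is the number of mixtures of these Gaussians needed to approximate every such mixture within relative entropy $\eta^2$.

Let $\gamma$ be the standard Gaussian law. A mixture has density $F=\sum_j\mu_j\mathrm{He}_j/j!$ with respect to $\gamma$, where the $\mu_j$ are the moments of the mixing law and the $\mathrm{He}_j$ are the Hermite polynomials. Since $e^{-|x|-1/2}\le F(x)\le e^{|x|}$, the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(F\gamma\,\|\,F'\gamma)\le\int\frac{(F-F')^2}{F'}\,d\gamma\lesssim\|F-F'\|_{L^2(\gamma)}=\Big(\sum_j\frac{(\mu_j-\mu_j')^2}{j!}\Big)^{1/2}.$$
Quantizing the first $O(\log N)$ moments to precision $N^{-3}$ gives $\log\mathcal N_{\rm KL}(1/N)=O(\log^2N)$. The total information is thus $\preceq N/\Lambda$, and Lemma 4.1 applies. ∎
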